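# How many facets does a uniform prior need for its partition function to concentrate in every direction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalife, Gonçalves, Allouah and Liberti (2021) showed that word vectors drawn uniformly from a cube have a partition function that is almost independent of the discourse direction. Their result leaves a residual variation of a few percent and requires short discourse vectors. We determine how far both limitations can be removed by replacing the cube with another polytope.

Consider polytopes in $\mathbb R^d$ scaled to have mean square norm $d$. Let $N$ be the least number of facets for which the expected partition function varies by a factor at most $1+\gamma$ on the sphere of radius $R$. Assume that $R\ge1$, that $\gamma$ is below an absolute constant, and that $d$ exceeds a fixed power of $R/\gamma$. When $\log(1/\gamma)\le R^2$, we prove that
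$$\log(N/d)=R^2/2+\Theta\big(R\sqrt{\log(1/\gamma)}\big).$$
For smaller $\gamma$, our bounds on $\log(N/d)$ match up to a factor $O(\log\log(1/\gamma))$. The lower bound also holds for the number of vertices. In particular, for fixed $R\ge1$, the variation can vanish as $d\to\infty$ if and only if superlinearly many facets are allowed.

**Keywords:** latent discourse models, partition function, random polytopes, central limit theorem for convex bodies

## 1. Introduction

### Context and Motivations

In the model of Arora et al. (2016), a discourse vector $c\in\mathbb R^d$ emits the word $w$ with probability $\exp\langle v_w,c\rangle/Z_c$. The relation between pointwise mutual information and scalar products is derived by treating the partition function $Z_c$ as a constant. The original justification uses a rotation-invariant prior on the $n$ word vectors. Khalife et al. (2021, Proposition 4) observed that the uniform prior on a cube does almost as well, even in the worst direction $c$.

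Let $v$ be uniform on a convex body $K\subset\mathbb R^d$, and put $M_K(c)=\mathbb E\exp\langle v,c\rangle$. For word vectors drawn from $K$, we have $\mathbb E[Z_c]=nM_K(c)$. The part of the fluctuation that no vocabulary size can remove is
$$\Delta_K(R)=\frac{\max_{\|c\|=R}M_K(c)}{\min_{\|c\|=R}M_K(c)}-1.\tag{1}$$
Scaling $K$ and $c$ by inverse factors does not change the model. We therefore call $K$ *normalized* if $\mathbb E\|v\|^2=d$. We call it *isotropic* if $v$ has mean zero and identity covariance.

For the normalized cube, the computation of Khalife et al. reads
$$\lim_{d\to\infty}\Delta_K(R)=e^{R^2/2}\frac{\sqrt3R}{\sinh(\sqrt3R)}-1.$$
Their range of radii ends at $R=2/\sqrt3$, where this limit is about $0.074$. At $R=5$, the largest word vector scale suggested by Arora et al., it is about $800$.

The cube has $2d$ facets, whereas the Euclidean ball has $\Delta_K=0$. We study the trade-off between these cases. Let $N_d(R,\gamma)$ be the least number of facets of a normalized polytope with $\Delta_K(R)\le\gamma$.

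### Previous Work

Mu et al. (2017) use $\min_cZ_c/\max_cZ_c$, over a sphere, to measure the isotropy of an embedding. Its large-vocabulary limit is $1/(1+\Delta_K)$. Andreas et al. (2015) bound the variance of log-normalizers, without addressing the complexity of the prior.

The central limit theorem for convex bodies says that *most* marginals of an isotropic body are nearly Gaussian (Klartag, 2007; Eldan and Klartag, 2008). See Klartag (2026) for recent sharp rates. These theorems allow exceptional directions, such as the axes of the cube, and those directions govern (1).

Classical tools give coarse information about the worst direction. The volume estimates of Carl and Pajor (1988) and Gluskin (1989) imply that an isotropic polytope with $N$ facets has a facet within distance $O(\sqrt{\log(1+N/d)})$ of the origin. Ball et al. (2025) use such estimates for the isoperimetric analogue of our question. However, a constant factor lost in this distance changes the exponent of $N/d$. In the other direction, one can multiply polytopal approximations of balls of dimension about $R^4/\gamma$, at a cost exponential in that dimension. We know of no earlier result that identifies the leading term of $\log(N_d/d)$.

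Our proofs borrow three devices. Random intersections of halfspaces were used by Nazarov (2003), products of low-dimensional blocks by Figiel et al. (1977), and barycentric coordinates to control the second moment of a polytope by Klartag and Kozma (2009).

### Contributions

Throughout, $b$ and $C$ denote positive absolute constants that may change between occurrences. We work in the regime
$$R\ge1,\qquad 0<\gamma\le\gamma_0,\qquad d\ge(R/\gamma)^{C_0},\tag{2}$$
where $\gamma_0$ is a sufficiently small absolute constant and $C_0$ a sufficiently large one. Put
$$\ell=\log(1/\gamma),\qquad \omega(R,\gamma)=\sqrt{\frac{\ell}{\log(e+\ell/R^2)}}.$$
Our main result is that, under (2),
$$R+b\,\omega(R,\gamma)\ \le\ \sqrt{2\log\frac{N_d(R,\gamma)}{d}}\ \le\ R+101\sqrt\ell.\tag{3}$$

Section 2 proves the lower bound. It applies to every normalized polytope, with no symmetry or isotropy assumption, and it also bounds the number of vertices.

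Section 3 proves the upper bound. It constructs a symmetric isotropic polytope whose Laplace transform is nearly Gaussian on the whole ball of radius $R$.

Section 4 draws the consequences. When $\ell\le R^2$, the two sides of (3) have the same leading term and second terms of the same order. When $\ell$ is much larger than $R^2$, a logarithmic gap remains.

## 2. Lower Bound on the Number of Facets and Vertices

Call $K$ *$(\rho,\delta)$-Gaussian* if
$$\big|\log M_K(c)-\|c\|^2/2\big|\le\delta\qquad\text{for all }\|c\|\le\rho.$$
We first show that a small variation on one sphere forces this property inside the sphere. We then extend the property beyond the sphere, and finally count facets and vertices.

### 2.1 Preliminaries

Marginals and exponential tilts of log-concave densities are log-concave. We use three further published facts, where $\varphi$ is the standard normal density.

- **(F1)** (Klartag, 2007, Theorem 1.4.) There is an absolute $\kappa>0$ with the following property. If $X$ is isotropic and log-concave in $\mathbb R^d$, then for all unit vectors $\theta$ outside a set of measure $Ce^{-\sqrt d}$, the density $f$ of $\langle X,\theta\rangle$ satisfies $|f(y)/\varphi(y)-1|\le d^{-\kappa}$ for $|y|\le d^\kappa$.
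- **(F2)** (Klartag, 2023.) If $X$ is log-concave in $\mathbb R^d$, $d\ge2$, and $g$ is smooth, then $\operatorname{Var}g(X)\le C\log d\,\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|\nabla g(X)\|^2$.
- **(F3)** (Brazitikos et al., 2014, Section 2.4.) A real log-concave variable $U$ satisfies $\|U\|_q\le C(q/p)\|U\|_p$ for $q\ge p\ge1$.

For $\theta$ uniform on the unit sphere of $\mathbb R^d$, let
$$\psi_d(z)=\mathbb E\,e^{z\sqrt d\,\theta_1}=\sum_{j\ge0}\frac{(z^2/2)^j}{j!}\prod_{0\le i<j}(1+2i/d)^{-1}.$$
This is a convex function of $z^2$. The product lies between $e^{-j(j-1)/d}$ and $1$. Jensen's inequality for a Poisson variable of mean $z^2/2$ therefore gives
$$e^{z^2/2-z^4/(4d)}\le\psi_d(z)\le e^{z^2/2}.\tag{4}$$

**Lemma 1** *Assume (2), and let $d'\in\{d-1,d\}$. Let $X$ be a bounded random vector in $\mathbb R^{d'}$ with a log-concave density and $\mathbb E\|X\|^2=\sigma^2d'$, where $\sigma\le2$. For $0\le r\le R$,*
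$$\min_{\|u\|=1}\log\mathbb E e^{r\langle X,u\rangle}\le\frac{\sigma^2r^2}2+\gamma,\qquad \max_{\|u\|=1}\log\mathbb E e^{r\langle X,u\rangle}\ge\frac{\sigma^2r^2}2-\gamma.$$

**Proof** See Appendix A. ■

**Lemma 2** *Assume (2). A normalized convex body with $\Delta_K(R)\le\gamma$ is $(R-\frac12,4\gamma)$-Gaussian.*

**Proof** Write $M=M_K$. The oscillation of $\log M$ on the sphere of radius $R$ is at most $\gamma$. By Lemma 1,
$$|\log M(c)-R^2/2|\le2\gamma\qquad(\|c\|=R).\tag{5}$$
Convexity gives $M\le e^{R^2}$ on the ball of radius $R$. Since $M(c)M(-c)\ge1$, we also have $M\ge e^{-R^2}$ there.

Let $\mathbb E_c$ denote expectation for the law of $v$ tilted by $e^{\langle v,c\rangle}$. If $\|c\|\le R-\frac12$ and $\|u\|=1$, then
$$\mathbb E_ce^{\pm\langle v,u\rangle/2}=M(c\pm u/2)/M(c)\le e^{2R^2}.$$
Integrating the resulting tail bound gives
$$\mathbb E_c\langle v,u\rangle^2\le CR^4.\tag{6}$$

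Fix $0<\|c\|\le R-\frac12$ and set $h(s)=\mathbb E_{sc}\|v\|^2$ for $s\in[0,1]$. By Cauchy–Schwarz, (F2) and (6),
$$|h'(s)|=\big|\operatorname{Cov}_{sc}(\|v\|^2,\langle v,c\rangle)\big|\le CR^5\sqrt{h(s)\log d}.$$
Thus $|\sqrt{h(1)}-\sqrt d|\le CR^5\sqrt{\log d}$. Let $P$ be the orthogonal projection onto $c^\perp$. By (6) and (2), we have $\mathbb E_c\|Pv\|^2=\sigma^2(d-1)$ with $|\sigma^2-1|\le\gamma/R^2$.

Put $r=\sqrt{R^2-\|c\|^2}$. For every unit vector $u\perp c$, the point $c+ru$ has norm $R$, and
$$\log M(c)=\log M(c+ru)-\log\mathbb E_ce^{r\langle Pv,u\rangle}.$$
Apply Lemma 1 to $Pv$ under the tilted law, and take $u$ to be first a minimizer and then a maximizer. Together with (5), this gives $|\log M(c)-\|c\|^2/2|\le2\gamma+\gamma+\gamma/2$. ■

The next lemma trades accuracy for radius. It produces the second term of the lower bound.

**Lemma 3** *There are absolute constants $b_1,\delta_0>0$ such that, for $\rho\ge\frac12$ and $0<\delta\le\delta_0$, every $(\rho,\delta)$-Gaussian convex body is $(\rho+b_1\omega(\rho,\delta),\frac12)$-Gaussian.*

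**Proof** See Appendix A. ■

**Lemma 4** *If $\tau\ge6$, a $(\tau,\frac12)$-Gaussian polytope in $\mathbb R^d$ has at least $d\,e^{(\tau-7/2)^2/2}$ facets.*

**Proof** Consider a facet with outer unit normal $a$, contained in $\{\langle x,a\rangle=t\}$. Let $s$ be its area divided by the volume of $K$. The divergence theorem for the field $x\mapsto x$ shows that the products $st$ sum to $d$ over all facets. It suffices to bound each product.

Put $Y=\langle v,a\rangle$ and $r=\tau-\frac52\ge\frac72$. Since $Y\le t$, we have $M_K(\tau a)\le e^tM_K((\tau-1)a)$. Hence $t\ge\tau-\frac32=r+1$.

The density $f$ of $Y$, given by the areas of sections, is log-concave and satisfies $f(t)=s$. Since $M_K(\pm a)\le e$, we have $\mathbb P(|Y|>3)\le2e^{-2}$. Thus $f\ge1/10$ somewhere in $[-3,3]$, and log-concavity gives $f\ge\min(s,1/10)$ on $[t-1,t]$. Consequently
$$\min(s,1/10)\le M_K(ra)\,e^{-r(t-1)}\le e^{(r^2+1)/2-r(t-1)}.$$
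The right side is at most $e^{(1-r^2)/2}<1/10$, so it bounds $s$ itself. As $te^{-rt}$ decreases for $t\ge r+1$,
$$st\le(r+1)e^{(1-r^2)/2}\le e^{-(r-1)^2/2}.\qquad■$$

**Lemma 5** *If $\tau\ge6$ and $d\ge\tau^4$, a normalized $(\tau,\frac12)$-Gaussian polytope in $\mathbb R^d$ has at least $d\,e^{\tau^2/2-5}$ vertices.*

**Proof** Let $u\in K\setminus\{0\}$ and $\epsilon=d^{-1/2}$. The inclusion $(1-\epsilon)K+\epsilon u\subset K$ gives
$$M_K(c)\ge(1-\epsilon)^de^{\epsilon\langle u,c\rangle}M_K((1-\epsilon)c).$$
At $c=\tau u/\|u\|$, this yields $\epsilon\tau\|u\|\le d(\epsilon+\epsilon^2)+\epsilon\tau^2+1$. So $K$ lies in the ball of radius $D=(d+3\sqrt d)/\tau$.

Let $u_1,\dots,u_N$ be the vertices, and put $c_j=\tau u_j/D$, so that $\|c_j\|\le\tau$. Triangulate $K$ without new vertices. Write $v=\sum_j\alpha_ju_j$ using the barycentric coordinates of the simplex containing $v$. The $d+1$ nonzero coordinates are uniform on the standard simplex, so $\mathbb E\sum_j\alpha_j^2=2/(d+2)$. Concavity of the logarithm gives
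$$\log\sum_je^{\langle v,c_j\rangle}\ge\sum_j\alpha_j\big(\langle v,c_j\rangle-\log\alpha_j\big)\ge\frac\tau D\|v\|^2-\log\sum_j\alpha_j^2.$$
Take expectations and apply Jensen's inequality to both logarithms:
$$\log N+\frac{\tau^2+1}2\ge\frac{\tau^2d}{d+3\sqrt d}+\log\frac d2\ge\tau^2-3+\log\frac d2.\qquad■$$

### 2.2 Main Inequality

**Theorem 6** *Assume (2). Let $K\subset\mathbb R^d$ be a normalized polytope with $\Delta_K(R)\le\gamma$. Its number of facets and its number of vertices are both at least*
$$d\exp\Big(\tfrac12\big(R+b\,\omega(R,\gamma)\big)^2\Big).$$

**Proof** Write $\omega=\omega(R,\gamma)$. Since $R-\frac12\ge R/2$ and $\log(1/(4\gamma))\ge\ell/2$, we have $\omega(R-\frac12,4\gamma)\ge\omega/3$. By Lemmas 2 and 3, $K$ is $(\tau,\frac12)$-Gaussian with $\tau=R-\frac12+b_1\omega/3$.

We have $\omega^2\ge\ell/\log(e+\ell)$. For small enough $\gamma_0$, it follows that $\tau\ge6$ and $\tau-\frac72\ge R+b_1\omega/6$. Moreover, (2) gives $d\ge\tau^4$. Lemmas 4 and 5 now apply, and $\tau^2/2-5\ge(\tau-\frac72)^2/2$. ■

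## 3. Construction of a Polytope with Few Facets

We build a random polytope in a moderate dimension $k$ and then take products. The difficulty is uniformity in $c$: the mass that determines $M_K(c)$ lies far in a tail, and a single facet aligned with $c$ can remove a noticeable part of it. For each $c$, we prove concentration after omitting the aligned facets. We then show that only a bounded number of facets were omitted.

### 3.1 Preliminaries

Let $t$ exceed a large absolute constant, and let $k$ be an integer with
$$t^{20}\le k\le e^{t^2/50}.\tag{7}$$
Set
$$\epsilon=k^{-1/5},\qquad p=k^2,\qquad m=\Big\lceil\frac{k}{2t\varphi(t)}\Big\rceil.$$
Then $t^2\epsilon\le k^{-1/10}$, $e^{-0.15t^2}\le k^{-7}$ and $2m+2k\le ke^{t^2/2}$.

Let $a_1,\dots,a_m$ be independent with law $\nu=\mathcal N(0,I_k/k)$. Define
$$S(a)=\{x:|\langle a,x\rangle|\le t\},\qquad Q=[-2\sqrt k,2\sqrt k]^k,\qquad B=Q\cap\bigcap_{i\le m}S(a_i).$$
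A point $x$ of norm $s\sqrt k$ lies outside $S(a_1)$ with probability $q(s)=2\int_{t/s}^\infty\varphi$. It lies in all $m$ slabs with probability $w(x)=(1-q(s))^m$.

Let $A\subset Q$ be the shell $|s-1|\le\epsilon$, and put $V=\int_Aw$. Let $\mu$ be the rotation-invariant probability measure with density $w/V$ on $A$. We write $\mu(f)=\int f\,d\mu$ and $f_c(x)=e^{\langle x,c\rangle}$.

**Lemma 7** *The following estimates hold.*

1. *On $A$, we have $q(s)\le e^{-t^2/2}$ and $w\ge e^{-Ck/t^2}$.*
2. *For $\|c\|\le3t$, we have $\mu(f_c)=e^{\|c\|^2/2}(1+O(k^{-1/10}))$.*
3. *$\int_{Q\setminus A}e^{t\|x\|}w(x)\,dx\le V/k^2$.*

**Proof** See Appendix A. ■

**Lemma 8** *Let $T\subset\mathbb R^k$ be a Borel set with $\nu(T)\ge1-e^{-t^2}$, and let $m'\in\{m-1,m\}$. Let $G$ be the intersection of the slabs $S(a_i)$ with $i\le m'$ and $a_i\in T$. If $f$ is measurable and $0\le f\le e^{2t\sqrt k}$ on $A$, then $W=V^{-1}\int_{A\cap G}f$ satisfies*
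$$\mu(f)\le\mathbb EW\le\|W\|_p\le(1+1/k)\mu(f)+e^{-k/10}.$$

**Proof** The first inequality follows from $\mathbb P(x\in G)\ge w(x)$. For $x_1,\dots,x_p\in A$, put
$$\Lambda_j=\frac{\mathbb P(x_j\in G\mid x_1,\dots,x_{j-1}\in G)}{w(x_j)},\qquad\text{so that}\qquad\mathbb EW^p=\int\prod_{j\le p}f(x_j)\Lambda_j\,d\mu^{\otimes p}.$$
By Lemma 7, we always have $\Lambda_j\le e^{Ck/t^2}$.

Call $x_j$ *separated* if $|\langle x_i,x_j\rangle|\le\frac12\|x_i\|\|x_j\|$ for all $i<j$. In that case $\|x_i\pm x_j\|^2\le3(1+\epsilon)^2k$. Let $H_i=\{a\in T:|\langle a,x_i\rangle|>t\}$. Every $a\in H_i\cap H_j$ satisfies $|\langle a,x_i\pm x_j\rangle|>2t$ for one of the two signs. Therefore
$$\nu(H_i\cap H_j)\le4\exp\Big(-\frac{2t^2}{3(1+\epsilon)^2}\Big)\le4e^{-0.65t^2}.$$
Put $q_j=q(\|x_j\|/\sqrt k)$ and $\zeta=e^{-t^2}+4pe^{-0.65t^2}$. Then $\nu(H_j\setminus\bigcup_{i<j}H_i)\ge q_j-\zeta$, and $m\zeta\le k^{-2}$. Since
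$$\mathbb P(x_1,\dots,x_j\in G)=\big(1-\nu(H_1\cup\dots\cup H_j)\big)^{m'},$$
a separated point satisfies
$$\Lambda_j\le\frac{(1-q_j+\zeta)^{m'}}{(1-q_j)^m}\le\frac{e^{2m\zeta}}{1-q_j}\le1+\frac1k.$$

By the usual bound on spherical caps, the points $x_j$ that are not separated have $\mu$-measure at most $2pe^{-k/8}$. Hence, for any $x_1,\dots,x_{j-1}$,
$$\int f(x_j)\Lambda_j\,d\mu(x_j)\le(1+1/k)\mu(f)+2p\,e^{-k/8+Ck/t^2+2t\sqrt k}.$$
The last term is at most $e^{-k/10}$. Integrating in the order $x_p,\dots,x_1$ proves the lemma. ■

### 3.2 Main Construction

**Proposition 9** *For $t$ above an absolute constant and $k$ satisfying (7), there is an origin-symmetric polytope $B\subset\mathbb R^k$ with at most $ke^{t^2/2}$ facets such that, for all $\|c\|\le t$,*
$$\big|M_B(c)e^{-\|c\|^2/2}-1\big|\le C\big(k^{-1/10}+e^{-(t-\|c\|)^2/2}\big).$$

**Proof** The random polytope $B$ is symmetric and has at most $2m+2k$ facets. We show that it satisfies the estimate with positive probability.

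*Step 1: the mass removed by one slab.* Fix $\|c\|\le t$, and put
$$E_c=e^{\|c\|^2/2},\qquad T_c=\{a:\|a\|\le1+\epsilon,\ |\langle a,c\rangle|\le t/10\}.$$
Gaussian concentration gives $1-\nu(T_c)\le e^{-k\epsilon^2/2}+2e^{-k/200}\le e^{-t^2}$. Let $G$ be the intersection of the slabs whose normals lie in $T_c$, and let $G_i$ be the same intersection with index $i$ omitted. Define
$$X=\frac1V\int_{A\cap G}f_c,\qquad D_i=\frac1V\int_{(A\cap G_i)\setminus S(a_i)}f_c.$$

Suppose that $\|a\|\le1+\epsilon$ and $|\langle a,c\rangle|\le(1+\epsilon)\beta$, where $0\le\beta\le t$. With $u=t-\beta$, Lemma 7 and $t^2\epsilon\le1$ give
$$\mu\big(f_c\mathbf 1_{\mathbb R^k\setminus S(a)}\big)\le e^{-ut}\big(\mu(f_{c+ua})+\mu(f_{c-ua})\big)\le CE_ce^{-(t-\beta)^2/2}.$$
The set $G_i$ is independent of $a_i$, so Lemma 8 applies conditionally on $a_i$. Its additive term is absorbed because $e^{-k/10}\le e^{-t^2/2}$. Taking $\beta=\|c\|$ and $\beta=t/10$, we obtain
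$$\big\|D_i\mathbf 1_{\|a_i\|\le1+\epsilon}\big\|_p\le CE_ce^{-(t-\|c\|)^2/2},\qquad\big\|D_i\mathbf 1_{a_i\in T_c}\big\|_p\le CE_ce^{-0.4t^2}.\tag{8}$$

*Step 2: concentration on a net.* The variable $X+D_i\mathbf 1_{a_i\in T_c}$ does not depend on $a_i$. The increments $\xi_i$ of the Doob martingale of $X$ therefore satisfy $\|\xi_i\|_p\le2\|D_i\mathbf 1_{a_i\in T_c}\|_p$. The inequality of Burkholder (1988) states that $\|\sum_i\xi_i\|_p\le(p-1)\|(\sum_i\xi_i^2)^{1/2}\|_p$ for $p\ge2$. With the triangle inequality in $L^{p/2}$, it gives
$$\|X-\mathbb EX\|_p\le Cp\sqrt m\,E_ce^{-0.4t^2}\le Ck^{5/2}e^{-0.15t^2}E_c\le E_c/k.$$
Lemmas 7 and 8 give $\mathbb EX=E_c(1+O(k^{-1/10}))$. By Markov's inequality and (8), outside an event of probability $(m+1)2^{-p}$,
$$X=E_c\big(1+O(k^{-1/10})\big),\qquad D_i\mathbf 1_{\|a_i\|\le1+\epsilon}\le CE_ce^{-(t-\|c\|)^2/2}\quad\text{for all }i.\tag{9}$$
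The ball of radius $t$ contains a $1/k$-net of size at most $(3tk)^k$. Since $p=k^2$, (9) holds at every point of this net with probability at least $0.9$.

*Step 3: restoring the omitted slabs.* Consider the event
$$\|a_i\|\le1+\epsilon\ \text{ for all }i,\qquad|\langle a_i,a_j\rangle|\le1/200\ \text{ for all }i\ne j.$$
It fails with probability at most $me^{-k^{3/5}/2}+2m^2e^{-bk}$. This is below $0.1$ because $\log m\le t^2\le k^{1/10}$. By Lemma 7 and Markov's inequality, we also have, with probability at least $1-1/k$,
$$\int_{B\setminus A}e^{t\|x\|}dx\le V/k.\tag{10}$$
Fix an outcome on which all three events hold.

Let $c$ belong to the net, and suppose that $n_0$ normals lie outside $T_c$. Each of them has $|\langle a_i,c\rangle|>t/10$. With suitable signs, their sum therefore has norm at least $n_0/10$. Its squared norm is at most $2n_0+n_0^2/200$, so $n_0\le400$. Moreover,
$$X-\sum_{i:\,a_i\notin T_c}D_i\ \le\ \frac1V\int_{A\cap B}f_c\ \le\ X.$$
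By (9),
$$\frac1V\int_{A\cap B}f_c=E_c\Big(1+O\big(k^{-1/10}+e^{-(t-\|c\|)^2/2}\big)\Big).\tag{11}$$

Moving $c$ by at most $1/k$ changes $E_c$, and $f_c$ on $A$, by factors $1+O(k^{-1/2})$. It changes $e^{-(t-\|c\|)^2/2}$ by a bounded factor. So (11) holds for all $\|c\|\le t$. By (10), it remains true with $B$ in place of $A\cap B$. Dividing by the case $c=0$ completes the proof. ■

**Theorem 10** *Assume (2). There is an origin-symmetric isotropic polytope $K\subset\mathbb R^d$ that is $(R,\gamma/3)$-Gaussian and has at most*
$$d\exp\Big(\tfrac12\big(R+101\sqrt\ell\big)^2\Big)$$
*facets. In particular, $\Delta_K(r)\le\gamma$ for every $r\le R$.*

**Proof** Put $t=R+1+100\sqrt\ell$, $k_0=\lceil(t/\gamma)^{50}\rceil$ and $\eta=(\gamma/t)^2$. Every integer $k\in[k_0,2k_0]$ satisfies (7), because $50\ell\le t^2/200$ and $t$ is large. Take $B$ from Proposition 9, and let $g(c)=\log M_B(c)-\|c\|^2/2$.

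Errors add over the factors of a product, so we need a bound proportional to $\|c\|^2$. We claim that
$$|g(c)|\le C\eta\|c\|^2\qquad(\|c\|\le R+1).\tag{12}$$
Both $k^{-1/10}$ and $e^{-t^2/8}$ are at most $\eta^2$. Proposition 9 thus gives $|g|\le C\eta^2$ for $\|c\|\le t/2$, and $|g|\le C\gamma^2$ for $\|c\|\le R+1$. This proves (12) when $\|c\|\ge\sqrt\eta$.

Let $\Sigma$ be the covariance of $B$. By symmetry, $M_B(c)=\mathbb E\cosh\langle v,c\rangle$, and this is at most $C$ on the unit sphere. Its power series gives
$$g(c)=\tfrac12c^\top(\Sigma-I)c+O(\|c\|^4)\qquad(\|c\|\le1).$$
Evaluating at $\|c\|=\sqrt\eta$ shows that $\|\Sigma-I\|_{\rm op}\le C\eta$. The same expansion then proves (12) for smaller $c$.

The polytope $B'=\Sigma^{-1/2}B$ is isotropic, and $M_{B'}(c)=M_B(\Sigma^{-1/2}c)$. Since $R\eta\le\gamma^2$, (12) yields
$$\big|\log M_{B'}(c)-\|c\|^2/2\big|\le C\eta\|c\|^2\qquad(\|c\|\le R).$$

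By (2), $d\ge k_0$, so $d$ is a sum of integers in $[k_0,2k_0]$. Let $K$ be the Cartesian product of the corresponding polytopes $B'$. Facet counts add under products, so $K$ has at most $de^{t^2/2}$ facets. Logarithmic Laplace transforms also add, so the error on the ball of radius $R$ is at most $C\eta R^2\le C\gamma^2\le\gamma/3$. Finally, $e^{2\gamma/3}-1\le\gamma$. ■

## 4. Discussion

Theorems 6 and 10 prove (3). If $\ell\le R^2$, then $\omega(R,\gamma)\ge\sqrt{\ell/2}$, which gives the following.

**Corollary 11** *Assume (2) and $\log(1/\gamma)\le R^2$. Then, with absolute implied constants,*
$$N_d(R,\gamma)=d\exp\Big(\frac{R^2}2+\Theta\big(R\sqrt{\log(1/\gamma)}\big)\Big).$$

The leading term has a meaning in the model. Under a standard Gaussian prior and in the large-vocabulary limit, the vector of a word emitted by $c$ has law $\mathcal N(c,I)$. Its relative entropy with respect to the prior is $R^2/2$. To leading order, each additional nat that a word carries about the discourse multiplies the required number of facets by $e$.

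We next record when the residual variation can vanish.

**Corollary 12** *Fix $R\ge1$ and a sequence of integers $F_d$. The following are equivalent as $d\to\infty$.*

1. *$F_d/d\to\infty$.*
2. *For large $d$, there are normalized polytopes $K_d\subset\mathbb R^d$ with at most $F_d$ facets such that $\Delta_{K_d}(R)\to0$.*
3. *For large $d$, there are isotropic polytopes $K_d\subset\mathbb R^d$ with at most $F_d$ facets whose marginals converge to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly over all directions.*

**Proof** Assume 1, and apply Theorem 10 with $\gamma$ tending to zero slowly enough. This gives 2. Along any sequence of directions, the Laplace transforms of the marginals converge to $e^{r^2/2}$ on $[-1,1]$, which gives 3.

Statement 2 implies 1 by Theorem 6, since $\omega(R,\gamma)\to\infty$ as $\gamma\to0$.

Assume 3. For large $d$, every marginal $Y$ satisfies $\mathbb P(Y>3)\le e^{-2}\mathbb P(Y>2)$, because the normal law satisfies this strictly. The survival function of $Y$ is log-concave, so $\mathbb P(Y>y)\le e^{-2(y-2)}$ for $y\ge3$. Hence $\mathbb Ee^Y\to e^{1/2}$ uniformly over directions, and $\Delta_{K_d}(1)\to0$. Theorem 6 with $R=1$ gives 1. ■

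**Remark on finite vocabularies.** The concentration inequality of Khalife et al. has the form
$$(1-\varepsilon)(1-\gamma)\mathbb E[Z_{c_0}]\le Z_c\le(1+\varepsilon)(1+\gamma)\mathbb E[Z_{c_0}].\tag{13}$$
Draw the word vectors independently from the polytope of Theorem 10. If $\|c\|$ and $\|c_0\|$ lie in $[R-\gamma/(4R),R]$, then $|\log M_K(c)-\log M_K(c_0)|\le11\gamma/12$. By the law of large numbers, (13) holds for each $\varepsilon\in(0,1)$ with probability tending to one as $n\to\infty$.

Conversely, suppose that a normalized polytope satisfies (13) in this sense, for one fixed $c_0$ and every $c$ of norm $R$. Then $\Delta_K(R)\le2\gamma/(1-\gamma)$, and Theorem 6 applies whenever this tolerance satisfies (2).

## 5. Conclusion

Both limitations of the cube prior are forced by its number of facets. In high dimension, every normalized polytope with $O(d)$ facets, or with $O(d)$ vertices, has a variation bounded away from zero at each fixed radius $R\ge1$. In the range of Corollary 11, the radius that $N$ facets can support is $\sqrt{2\log(N/d)}-\Theta(\sqrt{\log(1/\gamma)})$.

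These results concern the worst discourse direction, as does the proposition of Khalife et al. They do not restrict concentration for most directions. The constants are not optimized, and the dimensions required by (2) are much larger than those used in practice.

Two questions remain open. For fixed $R$ and $\gamma\to0$, we only place $\log(N_d/d)$ between $b\ell/\log\ell$ and $C\ell$. We also have no construction matching the lower bound for vertices.

## Appendix A: Proofs of technical lemmata

**Proof of Lemma 1.** We write $d$ for $d'$. The average of $\mathbb Ee^{r\langle X,u\rangle}$ over unit vectors $u$ is $\mathbb E\psi_d(r\|X\|/\sqrt d)$. By Jensen's inequality and (4), it is at least $\exp(\sigma^2r^2/2-4R^4/d)$. This proves the bound on the maximum.

For the minimum, write $X=\mathbb EX+\Sigma^{1/2}X'$ with $X'$ isotropic. Since $\operatorname{tr}\Sigma\le\sigma^2d$, Markov's inequality shows that $\theta^\top\Sigma\theta\le\sigma^2(1+1/d)$ on a set of unit vectors of measure at least $1/(d+1)$. Choose $\theta$ in this set such that (F1) holds for $Y=\langle X',\theta\rangle$.

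Put $s=\|\Sigma^{-1/2}\theta\|^{-1}$ and $u=s\Sigma^{-1/2}\theta$. Then $u$ is a unit vector and $\langle X,u\rangle=\langle\mathbb EX,u\rangle+sY$. Cauchy–Schwarz gives $s^2\le\theta^\top\Sigma\theta$.

Let $f$ be the density of $Y$, and let $T=d^\kappa$. For $y\ge T$, log-concavity and (F1) give
$$f(y)\le f(0)\big(f(T)/f(0)\big)^{y/T}\le e^{-Ty/3}.$$
The same bound holds for $f(-y)$. Hence $\log\mathbb Ee^{zY}=z^2/2+O(d^{-\kappa})$ for $|z|\le T/6$. The average of the two numbers $\log\mathbb Ee^{\pm r\langle X,u\rangle}$ is therefore $s^2r^2/2+O(d^{-\kappa})$. By (2), this is at most $\sigma^2r^2/2+\gamma$. ■

**Proof of Lemma 3.** In this proof, $\ell=\log(1/\delta)$. Let $a\le1/10$ be a small absolute constant, chosen below, and take $\delta_0$ small in terms of $a$. Put $h=\min(\rho,a\sqrt\ell)\ge\frac12$ and $r_0=\rho-h$.

Fix a unit vector $u$. Let $U$ be the variable $\langle v,u\rangle-r_0$ under the law tilted by $e^{r_0\langle v,u\rangle}$. It is bounded and log-concave, and
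$$\mathbb Ee^{zU}=e^{-zr_0}\frac{M_K((r_0+z)u)}{M_K(r_0u)}.\tag{14}$$
Thus $|\log\mathbb Ee^{zU}-z^2/2|\le2\delta$ for $z\in[-h,h]$.

Consider the entire function $g(z)=\mathbb Ee^{zU}-e^{z^2/2}=\sum_jg_jz^j$. Its modulus is at most $3\delta e^{h^2/2}$ on $[-h,h]$, and at most $3e^{h^2/2}$ on the disc $|z|\le h$. In each half-disc, the harmonic measure of the diameter at a point with $|z|\le h/2$ is at least $1-\frac4\pi\arctan\frac12>\frac13$. Since $\log|g|$ is subharmonic,
$$|g(z)|\le3\delta^{1/3}e^{h^2/2}\le e^{-\ell/4}\qquad(|z|\le h/2).$$

Put $L=\log(\ell/h^2)$ and $m=\lfloor\ell/(8L)\rfloor$. We have $\log a^{-2}\le L\le\log(4\ell)$, so $m$ is large and $m\ge\ell/(16L)$. Cauchy's estimates and $4m\le\ell$ give
$$|g_j|\,m^{j/2}\le e^{-\ell/4}(\ell/h^2)^m\le e^{-\ell/8}\qquad(j\le2m).$$
The standard normal moment of order $2m$ is at most $(2m)^m$. Hence
$$\mathbb EU^{2m}\le(2m)^m+(2m)!\,m^{-m}\le(6m)^m.$$
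By (F3), $\|U\|_j\le Cj/\sqrt m$ for $j>2m$, and the same holds for a standard normal variable. Thus $|g_j|\le(C_1/\sqrt m)^j$ for $j>2m$, where $C_1\ge1$ is absolute and does not depend on $a$. Summing the series,
$$|g(z)|\le(2m+1)e^{-\ell/8}+2^{-2m}\le\frac1{10}\qquad\Big(|z|\le\frac{\sqrt m}{2C_1}\Big).$$
By (14), it follows that $|\log M_K(ru)-r^2/2|\le\frac19+\delta\le\frac12$ for $r_0\le r\le r_0+\sqrt m/(2C_1)$. Smaller values of $r$ are covered by the hypothesis.

Finally, $h=\sqrt\ell\,e^{-L/2}\le4\sqrt{Le^{-L}}\sqrt m$. Choose $a$ so small that this is at most $\sqrt m/(4C_1)$. The estimate then extends to $r=\rho+\sqrt m/(4C_1)$. Since
$$L=\max\big(\log(\ell/\rho^2),\log a^{-2}\big)\le C\log(e+\ell/\rho^2),$$
we have $\sqrt m\ge b\,\omega(\rho,\delta)$, as required. ■

**Proof of Lemma 7.** On $A$, we have $q(s)\le2s\varphi(t/s)/t\le C\varphi(t)/t$, because $t^2\epsilon\le1$. Together with $w\ge e^{-2mq(s)}$, this gives part 1. Part 2 follows from (4), since $\mu(f_c)$ is an average of $\psi_k(s\|c\|)$ over $|s-1|\le\epsilon$.

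For part 3, the radial density of $w$ is proportional to $e^{\Psi(s)}$, where $\Psi(s)=(k-1)\log s+m\log(1-q(s))$. Differentiation gives $s\Psi'(s)=k-1-kJ(s)$, with
$$J(s)=\frac mk\cdot\frac{2(t/s)\varphi(t/s)}{1-q(s)}=\frac mk\Big(\int_0^1e^{t^2(1-y^2)/(2s^2)}dy\Big)^{-1}.$$
The second expression shows that $J$ is increasing. The first gives $1\le J(1)\le1+Ce^{-t^2/2}$, and
$$(\log J)'\ge t^2/s^3-1/s\ge t^2/10\qquad\text{on }[\tfrac12,2].$$
Consequently:

- $s\Psi'(s)\ge k\epsilon$ for $s\le1-\epsilon/4$;
- $s\Psi'(s)\le-k\epsilon$ for $s\ge1+\epsilon/4$;
- $s\Psi'(s)\le-k(e^{t^2/10}-1)\le-9tk$ for $s\ge2$.

Let $I=\int_{1-\epsilon}^{1+\epsilon}e^\Psi$. Monotonicity gives $e^{\Psi(1\pm\epsilon/2)}\le4I/\epsilon$. Integrating the derivative bounds, we obtain
$$e^{\Psi(s)}\le\frac{4I}\epsilon e^{-k\epsilon^2/4}\quad(|s-1|\ge\epsilon),\qquad e^{\Psi(s)}\le\frac{4I}\epsilon e^{-3tk}\quad(s\ge3).$$
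On $Q$ we have $s\le2\sqrt k$. Therefore
$$\frac1V\int_{Q\setminus A}e^{t\|x\|}w(x)\,dx\le\frac{8\sqrt k}\epsilon\Big(e^{3t\sqrt k-k^{3/5}/4}+e^{-tk}\Big).$$
This is at most $k^{-2}$, because $t\sqrt k\le k^{11/20}$. ■
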